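# Graph Uncertainty Spreads Fairness to Other Attributes: Exact Thresholds under CPDAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a completed partially directed acyclic graph (CPDAG) is known, a predictor is commonly required to be counterfactually fair in every DAG of the equivalence class. We ask what this requirement does to attributes that nobody meant to protect. Even its identifiable part can force demographic parity with respect to the undirected neighbors of the sensitive attribute. We determine exactly which of these parities are forced, for every CPDAG, all finite domains, any number of groups and almost every distribution. With $m$ groups and $d$-valued neighbors, they first appear when the neighbors contain a clique of size about $d\ln\frac{m}{m-1}$, and the transition window is narrower than one vertex. We also give the exact dimension of the space of fair predictors. Below the threshold, no descendant set can be omitted from the constraints. Above it, on a complete CPDAG, only constant predictors remain.

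## Introduction

Counterfactual fairness (Kusner et al. 2017) compares a prediction with the one that would have been made under another value of the sensitive attribute $S$. The comparison needs a causal graph, while data usually reveal only a CPDAG. Existing responses fall into two groups. *Feature selection* discards attributes that may descend from $S$ (Zuo et al. 2022). *Constrained learning* keeps them and controls unfairness across the candidate graphs (Zuo et al. 2024; Li et al. 2024; Chikahara 2026). For counterfactual fairness, Su et al. (2026) take the second route by traversing the possible descendant sets of $S$.

Constrained learning presumes that the constraints from different descendant sets leave room to use the ambiguous attributes. We therefore ask: **when does fairness to $S$ in every candidate graph force a predictor to treat other attributes as sensitive too?**

Consider two dependent binary variables $S-X$. If $X\to S$, a fair predictor must ignore $S$. If $S\to X$, its mean must be the same in both groups. Only constants satisfy both demands. Larger domains behave less predictably. For binary $S$ and a complete CPDAG, two ternary attributes admit a nonconstant predictor that meets every identifiable constraint, but three do not. Seven ten-valued attributes leave a space of dimension 512,829, and eight leave only the constants.

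Two obstacles stand in the way of a general answer. *First*, there can be exponentially many descendant sets, and their constraints all come from one distribution. They have hidden dependencies, so counting equations gives wrong answers. *Second*, the effect cannot be decided clique by clique, because it can travel arbitrarily far through the neighbors of $S$. Our contributions are as follows.

- **Criterion for Definite Non-descendant Contexts.** We characterize the parities forced by the weakest version of the requirement (Theorem 1).
- **Criterion for All Non-descendant Contexts.** A minimization over the local structure of $S$ determines which subgroups must receive equal acceptance rates (Theorem 2). It yields the threshold (Corollary 1) and has a closed form on a clique (Theorem 3).
- **Exact Cost of Graph Uncertainty.** We count the independent fairness constraints for every CPDAG (Theorem 4) and derive the loss in utility (Corollary 2).

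The closest statistical precedent is the classical fact that, for binary $X$, $\hat Y\perp S$ and $\hat Y\perp S\mid X$ imply $\hat Y\perp X$ or $X\perp S$ (Birch 1963). It underlies the conflict between independence and separation (Barocas, Hardt, and Narayanan 2023), and it is our case of one binary neighbor. Park and Lee (2026) decide whether a counterfactual query is identifiable from an equivalence class. We instead solve the equations of all members simultaneously.

Our main tool comes from the theory of parallel redrawings (Whiteley 1989). Lemma 3 is a rank form of the slope-independence criterion of Develin, Martin, and Reiner (2007). For two groups, its formula also appears in work on Hadamard products (Bernstein 2022; Antolini, Dewar, and Tanigawa 2025). We claim no novelty for that formula. To our knowledge, its connection to fairness, the determination of its minimizers here, and Theorems 1–4 are new.

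## Preliminaries

### Structural Causal Model

We consider acyclic structural causal models (SCMs) with independent noises. The attribute $S$ has $m\ge2$ values, and every other attribute $X_i$ has $d_i\ge2$ values. For a set $C$ of attributes, write

$$d_C=\prod_{i\in C}d_i,\qquad d_C^-=\prod_{i\in C}(d_i-1),\qquad d_C^+=\prod_{i\in C}(d_i+1).$$

Let $\mathcal G^*$ be a CPDAG on these variables, with equivalence class $[\mathcal G^*]$. We use the following notation.

- $pa$ is the set of parents of $S$ in $\mathcal G^*$, and $I$ is its set of siblings (undirected neighbors).
- $H$ is the graph induced on $I$, and $\mathcal K$ is its set of cliques, including $\emptyset$.
- $N_D$ is the set of non-descendants of $S$ in a DAG $D$.
- $N=\bigcap_{D\in[\mathcal G^*]}N_D$ is the set of definite non-descendants.

The distribution $P$ is strictly positive and Markov to $\mathcal G^*$. "Almost every $P$" refers to Lebesgue measure on the conditional probability tables of any fixed member of $[\mathcal G^*]$.

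### Counterfactual Fairness

A predictor is a binary variable $\hat Y$ with its own independent noise, described by $h(s,x)=P(\hat Y=1\mid s,x)$. This covers the randomized post-processing of Su et al. (2026).

**Definition 1** (Counterfactual Fairness). *A predictor is fair for a context set $Z$ if, for all $s,s',x_Z$,*

$$P(\hat Y_{S\leftarrow s}=1\mid S=s',x_Z)=P(\hat Y=1\mid S=s',x_Z).\tag{1}$$

If $Z$ contains descendants of $S$, the left side is in general unidentifiable even in a known DAG (Wu, Zhang, and Wu 2019). We exclude such contexts in order to isolate the effect of graph uncertainty.

**Definition 2.** *A predictor is **weakly fair** if Eq. (1) holds in every $D\in[\mathcal G^*]$ for every $Z\subseteq N$. It is **identifiably fair** if Eq. (1) holds in every $D\in[\mathcal G^*]$ for every $Z\subseteq N_D$.*

Individual-level fairness implies both conditions by averaging. In fact, it suffices that each DAG carry *one* SCM inducing $P$ in which the predictor is individually fair. The restrictions below therefore persist under any assumption on the mechanisms that leaves all the DAGs possible.

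## The Proposed Analysis

### Overview

We first express both notions as linear equations and settle weak fairness. We then find the subgroups that identifiable fairness ties together. Finally, we count the predictors that remain. All proofs are in the Appendix.

### Counterfactual Inference and Identification

The following adjustment formula is standard.

**Proposition 1.** *In every SCM on $D$ that induces $P$, and for every $Z\subseteq N_D$,*

$$P(\hat Y_{S\leftarrow s}=1\mid s',x_Z)=E\big[\,E[h\mid S=s,X_{N_D}]\;\big|\;S=s',x_Z\big].\tag{2}$$

*Hence a predictor is identifiably fair if and only if*

$$E[h\mid S,X_{N_D}]=E[h\mid X_{N_D}]\quad\text{for all }D\in[\mathcal G^*].\tag{3}$$

The value in Eq. (2) can vary with $D$ even when $Z\subseteq N$. It differs from the expression in Proposition 1 of Su et al. (2026), which keeps the descendants at their factual values. We do not use that expression.

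Let $F(P)$ be the space of real functions satisfying Eq. (3). For $h\in F(P)$ and small $\varepsilon$, the function $\frac12+\varepsilon h$ is a predictor. Thus the identifiably fair predictors span $F(P)$.

**Definition 3** (Captured Clique). *A fairness notion **captures** $M\in\mathcal K$ if every predictor satisfying it has $\hat Y\perp(S,X_M)\mid X_N$.*

A captured clique receives the same parity guarantee as $S$, jointly with $S$.

**Theorem 1.** *For almost every $P$, weak fairness captures $M\in\mathcal K$ if and only if $d_M^-\le m-1$.*

In particular, every clique of binary siblings is captured, whatever its size, although no context mentions a sibling.

### Finding the Tied Contexts

A *sibling context* $z$ assigns values to some clique in $\mathcal K$, called its support. Two such contexts are **tied** at $x_N$ if

$$E[h\mid x_N,z]=E[h\mid x_N,z']\quad\text{for all }h\in F(P).$$

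Identifiable fairness captures $M$ exactly when, at every $x_N$, all contexts supported in $M$ are tied to the empty context.

Call $\mathcal T\subseteq\mathcal K$ a *rooted family* if it has a least member $B$, its root, and contains every set lying between $B$ and one of its members. Define

$$c(\mathcal T)=d_B\Big(m\sum_{C\in\mathcal T}d^-_{C\setminus B}-1\Big),\qquad \rho(H)=\min_{\Pi}\sum_{\mathcal T\in\Pi}c(\mathcal T),\tag{4}$$

where $\Pi$ ranges over partitions of $\mathcal K$ into rooted families.

**Theorem 2.** *Eq. (4) has a minimizer $\Pi^*$ that every other minimizer refines. For almost every $P$ and every $x_N$, two sibling contexts are tied if and only if their supports lie in the same family of $\Pi^*$ and they agree on its root. The captured cliques are the members of the family rooted at $\emptyset$.*

The ties thus depend only on $H$ and the domain sizes. Whether any distinct contexts are tied has a simpler test. Put $w(C)=m\,d_C^--(m-1)d_C$.

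**Corollary 1.** *For almost every $P$, ties exist if and only if some downward-closed $\Delta\subseteq\mathcal K$ containing a nonempty clique satisfies*

$$\sum_{\emptyset\ne C\in\Delta}w(C)\le0.\tag{5}$$

*Suppose all siblings have $d$ values. Let $\omega$ be the largest clique size in $H$, and let $\lambda=\ln\frac m{m-1}$. There are no ties if $\omega<\lambda\sqrt{d(d-1)}$, and there are ties if $\omega\ge\lambda(d+\frac12)$.*

These two bounds differ by less than 0.76. At most one value of $\omega$ falls between them, and Eq. (5) decides that case. When $H$ is complete, the minimization has an explicit solution.

**Theorem 3.** *If $H$ is complete, then*

$$\rho(H)=\min_{A\subseteq I}\,(m\,d_A-1)\,d^+_{I\setminus A},\tag{6}$$

*and one minimizer $A^*$ contains all the others. For almost every $P$, two contexts are tied if and only if their restrictions to $I\setminus A^*$ coincide. Every sibling $i\notin A^*$ has $d_i>m\,d_{A^*}$.*

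The last statement describes a cascade. Once $A$ is captured, $(S,X_A)$ acts as a sensitive attribute with $m\,d_A$ values and captures every sibling with at most that many. It follows that $A^*$ is found by sorting the siblings by domain size and evaluating Eq. (6) on prefixes. With equal domain sizes, $A^*$ is either $\emptyset$ or $I$.

### Consequences for Fair Learning

Let $O$ be the set of non-sensitive attributes outside $N\cup I$. The *critical set* $\mathrm{cr}(i)$ consists of the neighbors of $S$ on chordless partially directed paths from $S$ to $X_i$ (Fang and He 2020). Write $\mathrm{cr}(B)=\bigcup_{i\in B}\mathrm{cr}(i)$. For $K\in\mathcal K$, let $I_K$ be the set of siblings outside $K$ that are adjacent to all of $K$, and let $H_K$ be the graph induced on $I_K$.

**Theorem 4.** *For every CPDAG and almost every $P$,*

$$\operatorname{codim}F(P)=d_N\sum_{B\subseteq O:\ \mathrm{cr}(B)\in\mathcal K}d_B^-\;d_{\mathrm{cr}(B)}\;\rho\big(H_{\mathrm{cr}(B)}\big).\tag{7}$$

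*If there are no ties, the constraints of the distinct descendant sets are linearly independent. For each descendant set, some predictor then violates Eq. (3) for that set and satisfies it for all the others.*

Below the threshold, then, a traversal of descendant sets cannot skip any of them. The next result translates capture into lost utility.

**Corollary 2.** *The following hold for almost every $P$.*

1. *Suppose either notion captures $M$, and $P(Y=1\mid s,x)$ depends only on $(s,x_N,x_M)$. A predictor that violates the equations of that notion by at most $\varepsilon$ has accuracy within $\kappa\varepsilon$ of a predictor using only $X_N$. Here $\kappa$ depends only on the data distribution.*
2. *Suppose $\mathcal G^*$ is complete on $S$ and $k\ge1$ attributes with $d$ values each. Then*
$$\dim F(P)=\max\{1,\ m\,d^k-(m-1)(d+1)^k\}.$$
*Draw a target uniformly from the unit sphere of centered functions of $X$ in $L^2(P)$. As $d\to\infty$ and $k/d\to t$, the expected fraction of its variance explained by the best score in $F(P)$ tends to*
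$$\max\{0,\ m-(m-1)e^t\}.$$
*If Eq. (3) is imposed for any single DAG only, the limit is 1.*

In the first situation, constrained learning with zero tolerance cannot improve on feature selection. In the second, the entire limiting loss comes from not knowing the orientations.

## Case Study

We evaluate the formulas for binary $S$ and almost every $P$. The values are exact, and no experiments are involved.

| Domain sizes | Captured attributes | Independent constraints | $\dim F(P)$ |
|---|---|---|---|
| 3, 3 | none | 16 | 2 |
| 3, 3, 3 | all | 53 | 1 |
| 4, 4, 4 | none | 125 | 3 |
| 2, 2, 9 | the two binary ones | 70 | 2 |
| seven of size 10 | none | 19,487,171 | 512,829 |
| eight of size 10 | all | 199,999,999 | 1 |

Table 1: Identifiable fairness on complete CPDAGs.

**Counting equations fails.** The fourth row has 90 equations in 72 unknowns, yet it admits a nonconstant fair predictor.

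**Cliques interact.** For four-valued siblings, $w$ equals $2$, $2$ and $-10$ on vertices, edges and triangles. A single triangle has no ties. Two triangles sharing an edge have total weight $8+10-20<0$, so they do.

**Captured attributes can act through interactions.** For the binary path $S-X_1-X_2$, Eq. (7) gives five constraints, so $\dim F(P)=3$. The fair predictors are the functions $h(x_1,x_2)$ for which $E[h\mid X_1]$ is constant.

**Capture travels.** One triangle can affect siblings at any distance from it in $H$.

**Corollary 3.** *Let $m=2$, let all siblings be ternary, and let $H$ be connected. For almost every $P$, identifiable fairness captures every clique if $H$ contains a triangle, and creates no ties otherwise.*

## Conclusion

Fairness across a Markov equivalence class can extend protection to the siblings of the sensitive attribute. We determined exactly when this happens and how many constraints it creates.

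The results concern discrete attributes, generic distributions and models without hidden confounding. The thresholds are for zero tolerance, and the constant in Corollary 2 may be large. Absence of ties does not certify individual-level fairness. Finally, the effect disappears if background knowledge orients every edge at $S$, as when $S$ is known to be a root, so the results also measure the value of that knowledge.

## Appendix: Proofs

Let $V_C$ be the space of functions of $x_C$. We use its ANOVA decomposition under the uniform measure, $V_C=\bigoplus_{B\subseteq C}U_B$, where $\dim U_B=d_B^-$.

### Proof of Proposition 1

The variable $\hat Y_{S\leftarrow s}$ is a function of $X_{N_D}$ and of the noises of the proper descendants of $S$, including $\hat Y$. These noises are independent of $(S,X_{N_D})$, so $\hat Y_{S\leftarrow s}\perp S\mid X_{N_D}$. Since $\hat Y_{S\leftarrow s}=\hat Y$ when $S=s$, Eq. (2) follows. Taking $Z=N_D$ gives Eq. (3), and smaller contexts follow by averaging. ∎

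### Reduction to the Siblings

We use three published facts.

- **(F1)** No partially directed cycle of $\mathcal G^*$ contains a directed edge, and its undirected components are chordal. Moreover, $a\to b-c$ implies $a\to c$ (Andersson, Madigan, and Perlman 1997; Meek 1995).
- **(F2)** The parent sets of $S$ in $[\mathcal G^*]$ are exactly the sets $pa\cup C$ with $C\in\mathcal K$ (Maathuis, Kalisch, and Bühlmann 2009, Lemma 3.1, combined with F1).
- **(F3)** $X_i$ descends from $S$ in $D$ if and only if $\mathrm{cr}(i)$ contains a child of $S$ in $D$ (Fang and He 2020, Lemma 2).

Hence, if $S$ has parents $pa\cup C$ in $D$, then $N_D$ equals

$$N(C)=N\cup C\cup O(C),\qquad O(C)=\{i\in O:\mathrm{cr}(i)\subseteq C\}.$$

In particular, descendant sets correspond bijectively to cliques.

**Lemma 1.** *In such a DAG, every $u\in I\setminus C$ has parent set $pa\cup\{S\}\cup\Gamma_u$, where $\Gamma_u\cup\{u\}\in\mathcal K$. Moreover:*

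*(a) $P(s\mid x_{N(C)})=P(s\mid x_N,x_C)$;*

*(b) $P(x_{I\setminus C}\mid s,x_{N(C)})=P(x_{I\setminus C}\mid s,x_N,x_C)$.*

*Proof.* By F1, $u$ and $S$ have the same parents in $\mathcal G^*$. The other parents of $u$ in $D$ include $S$ and are joined to $u$ by undirected edges of $\mathcal G^*$. They are pairwise adjacent, since such edges belong to no v-structure. Apart from $S$, they therefore form a clique of siblings.

Part (a) follows from the local Markov property and $pa\subseteq N$. For (b), both $N(C)\cup\{S\}$ and $N(C)\cup\{S\}\cup I$ are ancestral in $D$. The left side is thus the product of the tables of $I\setminus C$, which involve only $S$, $pa$ and $I$. ∎

An *array* for $H$ is a real function $q(s,x_I)$. Let $\mathcal E$ be the set of sibling contexts. For $z\in\mathcal E$, the *clique marginal* $q(s,z)$ is the sum of $q(s,x_I)$ over all $x_I$ extending $z$. Put $q(z)=\sum_sq(s,z)$.

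**Lemma 2.** *Fix $K\in\mathcal K$, $x_K$ and $x_N$. Let $\Theta$ be a homogeneous polynomial in the clique marginals of arrays for $H_K$ that does not vanish on all arrays. For almost every $P$, it is nonzero at $P(S,X_{I_K}\mid x_N,x_K)$.*

*Proof.* By homogeneity we may evaluate $\Theta$ at the unnormalized array $P(s,x_{I_K},x_N,x_K)$. The result is a polynomial in the tables, so it suffices to find one $P$ at which it is nonzero.

Choose a positive probability array $p$ with $\Theta(p)\ne0$, and a DAG in which $S$ has parents $pa\cup K$. For $u\in I_K$, acyclicity gives $K\subseteq\Gamma_u$. Since $\Gamma_u$ is a clique, $\Gamma_u\setminus K\subseteq I_K$. Give $S$ the table $p(s)$, give each $u\in I_K$ the table $p(x_u\mid s,x_{\Gamma_u\setminus K})$, and choose arbitrary positive tables elsewhere.

Every nonempty clique of $H_K$ lies in $\{u\}\cup(\Gamma_u\setminus K)$ for its topologically last vertex $u$. Induction on $u$ shows that $P(S,X_{I_K}\mid x_N,x_K)$ has the same clique marginals as $p$. ∎

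### Proof of Theorem 1

Fix $x_N$. Put $p=P(S,X_I\mid x_N)$, $\bar h(s,x_I)=E[h\mid s,x_I,x_N]$, and

$$L_C^{s,s'}=\frac{p(x_C\mid s')}{p(x_C\mid s)}.$$

By Lemma 1(a), this ratio equals $P(x_{N(C)}\mid s',x_N)/P(x_{N(C)}\mid s,x_N)$. Eq. (2) therefore turns weak fairness at $x_N$ into

$$E_p[\bar h\,L_C^{s,s'}\mid s]=E_p[\bar h\mid s']\quad\text{for all }C,s,s'.$$

The case $C=\emptyset$ says that all the $E_p[\bar h\mid s]$ have a common value $t$. The full system then says that $\bar h(s,\cdot)-t$ is orthogonal, under $p(\cdot\mid s)$, to

$$\mathcal L_s=\operatorname{span}\{L_C^{s,s'}:C\in\mathcal K,\ s'\ne s\}.$$

If $V_M\subseteq\mathcal L_s$ for all $s$ and $x_N$, then $M$ is captured. If the inclusion fails for some $s$ and $x_N$, choose $g(x_I)$ orthogonal to $\mathcal L_s$ but not to $V_M$. The weakly fair predictor $\frac12+\varepsilon\,g\,\mathbf 1[S=s,X_N=x_N]$ shows that $M$ is not captured.

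Let $\Delta=\{C\in\mathcal K:d_C^-\le m-1\}$, which is downward closed. The generators with $C\in\Delta$ lie in $\bigoplus_{B\in\Delta}U_B$. Hence, for every $p$,

$$\dim\mathcal L_s\le n:=\sum_{C\in\mathcal K}\min\{m-1,d_C^-\}.$$

Now fix $s$ and consider a test array. Let $p(\cdot\mid s)$ be uniform. For $s'\ne s$, let $p(\cdot\mid s')$ have density $1+\varepsilon\sum_{\emptyset\ne B\in\mathcal K}f_{B,s'}$ with respect to it. Choose $f_{B,s'}\in U_B$ so that, for each $B$, they span a space of dimension $\min\{m-1,d_B^-\}$. Then

$$L_C^{s,s'}=1+\varepsilon\sum_{\emptyset\ne B\subseteq C}f_{B,s'}.$$

By Möbius inversion, the generators indexed by a downward-closed family span the same space as $1$ and the corresponding $f_{B,s'}$. If $M\in\Delta$, the generators with $C\subseteq M$ therefore span $V_M$. If $M\notin\Delta$, then $\dim(\mathcal L_s+V_M)>n$.

Each of these properties follows from the nonvanishing of a minor whose entries are rational of degree zero in the clique marginals. After clearing denominators, Lemma 2 with $K=\emptyset$ extends it to almost every $P$. Thus $V_M\subseteq\mathcal L_s$ exactly when $M\in\Delta$. ∎

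### Proof of Theorem 2

For a positive array $p$, define

$$Q(p)=\{q:\ q(s,z)\,p(z)=p(s,z)\,q(z)\text{ for all }s\text{ and }z\in\mathcal E\},\qquad t_z(q)=\frac{q(z)}{p(z)}.$$

For $q=p\bar h$, membership means that $E_p[\bar h\mid s,z]$ does not depend on $s$. Its common value is then $t_z(q)$. Write $z\sim z'$ if $t_z=t_{z'}$ on $Q(p)$.

Consider the linear system defining $Q(p)$, and each system obtained by appending one equation $q(z)p(z')=q(z')p(z)$. Call $p$ *regular* if all these systems have their maximum possible ranks. The regular arrays form an open dense subset $\Omega$ of the positive arrays. On $\Omega$, both $\operatorname{codim}Q(p)$ and $\sim$ are constant. Relabeling the values of an attribute preserves $\Omega$, so it preserves $\sim$. The coefficients of the systems are linear in the clique marginals, so Lemma 2 applies to regularity.

For $R\subseteq\mathcal E$, let $r(R)$ be the dimension of the span of the indicator functions $\mathbf 1_z(x_I)$ with $z\in R$.

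**Lemma 3.** *For $p\in\Omega$,*

$$\operatorname{codim}Q(p)=\min_{\mathcal R}\sum_{R\in\mathcal R}\big(m\,r(R)-1\big),$$

*where $\mathcal R$ ranges over partitions of $\mathcal E$. The partition into classes of $\sim$ attains the minimum, and every minimizer refines it.*

*Proof.* The map $J_Rq=(q(s,z))_{s,\,z\in R}$ has rank $m\,r(R)$. For any partition $\mathcal R$, the space

$$Q_{\mathcal R}=\{q:J_Rq\in\mathbb R\,J_Rp\text{ for all }R\in\mathcal R\}$$

lies in $Q(p)$ and has codimension at most $\sum_R(m\,r(R)-1)$. This proves "$\le$". If this sum equals $\operatorname{codim}Q(p)$, then $Q_{\mathcal R}=Q(p)$, so each block lies in one class.

Now let $\mathcal R$ be the partition into classes, so that $Q_{\mathcal R}=Q(p)$ throughout $\Omega$. Choose $z_R\in R$ and define $\Psi=(\Psi_R)_R$ on $\Omega$ by $\Psi_R(p)=J_Rp/p(z_R)$. Its derivative is

$$d\Psi_R(p)[v]=\frac1{p(z_R)}\Big(J_Rv-\frac{v(z_R)}{p(z_R)}J_Rp\Big).$$

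Thus $d\Psi_R(p)$ has rank $m\,r(R)-1$, and $\ker d\Psi(p)=Q(p)$. In particular, $\Psi$ has constant rank. It maps a neighborhood of $p$ onto a submanifold whose tangent space at $\Psi(p')$ is $\operatorname{im}d\Psi(p')$.

The functionals $t_{z_R}$ are pairwise distinct on $Q(p)$, so some $q\in Q(p)$ gives them pairwise distinct values $t_R$. Put $p'=p+\varepsilon q$ for small $\varepsilon\ne0$. Then $J_Rp'=(1+\varepsilon t_R)J_Rp$, and consequently

$$\Psi(p')=\Psi(p),\qquad d\Psi_R(p')=(1+\varepsilon t_R)^{-1}d\Psi_R(p).$$

So $T=\operatorname{im}d\Psi(p)$ is invariant under the operator that multiplies block $R$ by $(1+\varepsilon t_R)^{-1}$. These scalars are distinct, so each block projection is a polynomial in that operator. Hence $T$ is the direct sum of its block projections, and $\dim T=\sum_R(m\,r(R)-1)$. ∎

Write $z_i=*$ when $z$ leaves attribute $i$ unassigned. Let $z^{i\to a}$ denote $z$ with coordinate $i$ replaced by $a$.

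**Lemma 4.** *If $z\sim z'$ and $z_i\notin\{z'_i,*\}$, then $z\sim z^{i\to a}$ for every value $a$ and for $a=*$.*

*Proof.* Suppose $d_i=2$, with values 0 and 1. For $q\in Q(p)$, let $t_a=t_{z^{i\to a}}(q)$. Additivity of marginals gives

$$(t_0-t_*)\,p(s,z^{i\to0})+(t_1-t_*)\,p(s,z^{i\to1})=0\quad\text{for all }s.$$

Since $\Omega$ is dense, we may choose $p\in\Omega$ for which these two vectors in $\mathbb R^m$ are independent. Then $t_0=t_1=t_*$.

Suppose $d_i\ge3$, and choose a value $c\notin\{z_i,z_i'\}$. Swapping the labels $z_i$ and $c$ fixes $z'$, so $z^{i\to c}\sim z'\sim z$. For any other value $a\ne z_i$, swapping $c$ and $a$ fixes $z$, so $z\sim z^{i\to a}$. Finally, $t_{z^{i\to*}}$ is a weighted average of the $t_{z^{i\to a}}$. ∎

**Shape of the classes.** Let $R$ be a class, and choose $b\in R$ with minimal support $B$. Every $z\in R$ extends $b$, since otherwise Lemma 4 would erase a coordinate of $b$ within $R$. Comparing $z$ with $b$, Lemma 4 also lets us change or erase any assigned coordinate of $z$ outside $B$. The supports in $R$ therefore form a rooted family $\mathcal T$ with root $B$, and $R$ consists of all extensions of $b$ with support in $\mathcal T$.

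Relabelings act transitively on contexts with a given support. Hence the families of two classes are equal or disjoint, and each family occurs once for each assignment to its root. The classes thus come from a partition $\Pi^*$ of $\mathcal K$.

Conversely, any partition of $\mathcal K$ into rooted families induces a partition of $\mathcal E$ in this way. A family $\mathcal T$ gives $d_B$ blocks. The indicators in the block of $b$ span $\mathbf 1_b\otimes\bigoplus_{C\in\mathcal T}U_{C\setminus B}$, so these blocks together cost $c(\mathcal T)$ in Lemma 3. It follows that

$$\operatorname{codim}Q(p)=\rho(H)\qquad(p\in\Omega),\tag{8}$$

that $\Pi^*$ minimizes Eq. (4), and that every minimizer refines $\Pi^*$.

**Return to the CPDAG.** Fix $x_N$. For almost every $P$, the array $p=P(S,X_I\mid x_N)$ is regular. Let $h\in F(P)$. By Lemma 1(a), the law of $X_{N(C)}$ given $(s,x_N,x_C)$ does not depend on $s$. Averaging Eq. (3) over this law gives $p\bar h\in Q(p)$, where $\bar h=E[h\mid S,X_I,x_N]$.

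Conversely, if $p\bar h\in Q(p)$, Lemma 1(b) shows that $\mathbf 1[X_N=x_N]\,\bar h(S,X_I)$ satisfies Eq. (3). So the ties at $x_N$ are exactly the relation $\sim$. ∎

### Proof of Corollary 1

Write a rooted family as $\mathcal T=\{B\cup C:C\in\Delta\}$, where $\Delta$ is downward closed and its members avoid $B$. A singleton family $\{C\}$ costs $(m-1)d_C$, so

$$c(\mathcal T)-\sum_{C\in\mathcal T}c(\{C\})=d_B\sum_{\emptyset\ne C\in\Delta}w(C).$$

If ties exist, $\Pi^*$ has a family that is not a singleton, and optimality gives Eq. (5). Conversely, suppose Eq. (5) holds. The partition consisting of $\Delta$ and singletons costs no more than the partition into singletons, and does not refine it. So the latter is not $\Pi^*$.

For equal domain sizes, use

$$\frac1{x+1/2}\le\ln\Big(1+\frac1x\Big)\le\frac1{\sqrt{x(x+1)}}.$$

If $\omega<\lambda\sqrt{d(d-1)}$, then $(1-1/d)^\omega>(m-1)/m$, so every $w(C)$ is positive. If $\omega\ge\lambda(d+\frac12)$, then $(m-1)(d+1)^\omega\ge m\,d^\omega$. The nonempty subsets of a largest clique then have total weight $m\,d^\omega-(m-1)(d+1)^\omega-1<0$. ∎

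### Proof of Theorem 3

The key is a symmetry that treats "unassigned" as one more value. In $\mathbb R^{d_i}$, let $v_a$ be the standard basis vectors and let $v_*=-\sum_av_a$. Up to scaling, the only linear relation among these $d_i+1$ vectors is that they sum to zero. Every permutation of them is therefore induced by a linear automorphism.

Since $H$ is complete, $\mathcal E$ is the product of the extended value sets, and $\mathbf 1_z=\pm\bigotimes_iv_{z_i}$. The group $\prod_i\mathrm{Sym}(d_i+1)$ acts transitively on $\mathcal E$ and preserves $r$. By Lemma 3, the classes of $\sim$ form the unique coarsest minimizer of a function of $r$. So this group preserves $\sim$.

Let $A^*$ be the set of attributes assigned by some context in the class of the empty context. By Theorem 2, that class contains every context supported on $\{i\}$ for $i\in A^*$. By transitivity, changing a coordinate in $A^*$ never changes the class of any context. The class of the empty context therefore consists of all contexts supported in $A^*$, and the other classes are its images under the group. This proves the description of the ties.

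For any $A$, grouping contexts by their restriction to $I\setminus A$ gives $d^+_{I\setminus A}$ blocks of rank $d_A$. Lemma 3 and Eq. (8) yield Eq. (6) and show that $A^*$ contains every minimizer. Finally,

$$m\,d_Ad_i-1\le(m\,d_A-1)(d_i+1)\iff d_i\le m\,d_A.$$

A sibling $i\notin A^*$ with $d_i\le m\,d_{A^*}$ would thus give a larger minimizer. ∎

### Proof of Theorem 4

In $L^2(P)$, the space $F(P)$ is the orthogonal complement of $\sum_{C\in\mathcal K}W_C$, where

$$W_C=\{g(s,x_{N(C)}):E[g\mid X_{N(C)}]=0\}.$$

This sum splits over the $d_N$ values of $x_N$. Fix one. By Lemma 1(a), the corresponding part of $W_C$ is $V_{O(C)}\otimes W'_C$, where

$$W'_C=\Big\{g(s,x_C):\sum_sP(s\mid x_N,x_C)\,g(s,x_C)=0\text{ for all }x_C\Big\}.$$

For $B\subseteq O$, we have $B\subseteq O(C)$ exactly when $\mathrm{cr}(B)\subseteq C$. Hence

$$\sum_CV_{O(C)}\otimes W'_C=\bigoplus_{B\subseteq O}U_B\otimes\sum_{C\in\mathcal K:\ C\supseteq\mathrm{cr}(B)}W'_C.$$

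The inner sum is zero unless $K=\mathrm{cr}(B)$ belongs to $\mathcal K$. In that case it splits over the $d_K$ values of $x_K$. The cliques containing $K$ correspond to the cliques of $H_K$. So the part at $x_K$ is the orthogonal complement of $\{\bar h:p\bar h\in Q(p)\}$ for the graph $H_K$ and the array $p=P(S,X_{I_K}\mid x_N,x_K)$. By Lemma 2 and Eq. (8), its dimension is $\rho(H_K)$ for almost every $P$. This proves Eq. (7).

If $H$ has no ties, Eq. (5) shows that no $H_K$ has ties. Then $\rho(H_K)=(m-1)\sum_{C\in\mathcal K,\,C\supseteq K}d_{C\setminus K}$. Using $\sum_{B\subseteq O(C)}d_B^-=d_{O(C)}$, Eq. (7) becomes

$$(m-1)\sum_{C\in\mathcal K}d_{N(C)}=\sum_{C\in\mathcal K}\dim W_C.$$

The sum of the $W_C$ is therefore direct. For each $C$, some function is orthogonal to all the other summands but not to $W_C$. Rescaling it around $\frac12$ gives the required predictor. ∎

### Proof of Corollary 2

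**Part 1.** Let $\eta=P(Y=1\mid S,X)$. The accuracies of $h$ and $E[h\mid X_N]$ differ by

$$E\big[(h-E[h\mid X_N])(2\eta-1)\big].$$

Because $M$ is captured, this linear functional of $h$ vanishes on all solutions of the fairness equations. It is therefore a fixed linear combination of their finitely many violations.

**Part 2.** Theorem 3 gives $A^*\in\{\emptyset,I\}$, and Theorem 4 gives the dimension. The constraint for $C=I$ makes every member of $F(P)$ a function of $X$ alone. A uniformly random unit vector in dimension $d^k-1$ has expected squared projection

$$\frac{\dim F(P)-1}{d^k-1}$$

onto the centered part of $F(P)$. The limit follows from $(1+1/d)^k\to e^t$.

A single DAG imposes no equations on functions of $X$ if $C=I$, and at most $(m-1)d^{k-1}$ otherwise. The corresponding fraction tends to 1. ∎

### Proof of Corollary 3

If the connected chordal graph $H$ has no triangle, it is a tree. Vertices have weight $1$ and edges have weight $-1$. The sum in Eq. (5) then counts the components of a nonempty forest, so it is positive.

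Suppose $H$ has a triangle. Choose a regular $p$ whose marginal $p_M$ on $(S,X_M)$ is regular for every clique $M$. These conditions are open and dense. For $q\in Q(p)$, the marginal $q_M$ lies in $Q(p_M)$ and has the same values $t_z$ on contexts supported in $M$. Since $2\cdot3^k-1\le4^k$ for $k\ge3$, Theorem 3 shows that every clique of size at least three is captured.

For an edge $M$, Theorem 3 gives no ties and $\dim Q(p_M)=18-16=2$. Thus $Q(p_M)$ is spanned by $p_M$ and an array $q_0$ whose sixteen values $t_z(q_0)$ are distinct. If one endpoint of $M$ is captured, two values $t_z(q_M)$ coincide. The coefficient of $q_0$ in $q_M$ must then vanish, so $M$ is captured.

Capture therefore passes from the triangle along every edge of the connected graph $H$. By Theorem 2, the conclusion holds for almost every $P$. ∎
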